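# Tight Programs Can Need Almost Quadratically Many Labelled Rules to Preserve Causal Graph Justifications

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the causal graph semantics of Cabalar, Fandinno and Fink, the least model of a positive program with $N$ rules is reached after $N$ iterations, that is, after $N^2$ applications of a causal value to a rule label. We prove that the exponent 2 is optimal in the worst case, even if sums and products are free. For every $\varepsilon>0$ and all large $N$, some program with at most $N$ rules has an atom whose value takes $N^{2-\varepsilon}$ such applications. This program is positive and uniquely labelled, and some of its rules are unlabelled. Every tight program that reproduces the value needs $N^{2-\varepsilon}$ labelled rules, even with default negation and auxiliary atoms. The restriction to rule labels matters. If any value may be applied to any other, and sums and products remain free, then $O(N^{5/3}\log^{1/3}N)$ applications always suffice and $\Omega(N^{3/2})$ are sometimes necessary.

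## 1 Introduction

Positive recursion is inexpensive to remove when only the truth of atoms matters. A normal logic program can be rewritten without positive loops, keeping its stable models, at the price of a logarithmic factor in length (Janhunen 2004). However, the rewritten program derives its atoms in a different way. If we also care about why an atom holds, a translation should preserve justifications.

Cabalar, Fandinno and Fink (2014a) make this requirement precise. They assign to each atom a *causal value*, built from rule labels by a sum, a product and a non-commutative application. Their Theorem 2 states that $N$ iterations of the direct consequences operator compute the least model of a positive program with $N$ rules. Writing out the iterations removes recursion with $N$ copies of each rule. It is not obvious that so many are needed, because the algebra can assemble a justification without following the derivation it describes.

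**Example 1.** Three alarms stand in a ring. Each can be triggered by hand or by its predecessor:

$$\begin{array}{lll} f_1: on_1 & f_2: on_2 & f_3: on_3\\ r_1: on_1\leftarrow on_3\quad & r_2: on_2\leftarrow on_1\quad & r_3: on_3\leftarrow on_2\end{array}$$

The value of $on_1$ is $f_1+f_3\cdot r_1+f_2\cdot r_3\cdot r_1$. The last summand equals $(f_2\cdot r_3)*(r_3\cdot r_1)$. So we can compute each edge once and recover longer chains by products, without going round the loop. □

We ask how much such rearrangements can save. We count only applications, so our lower bounds allow unlimited use of sums and products. Our contributions are the following.

- If the right operand of every application is a label, as in a program rule, then $N^{2-o(1)}$ applications are needed in the worst case. Hence 2 is the optimal exponent for translations into tight programs that preserve causal values (Section 3).
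- If both operands are arbitrary, the worst-case number of applications lies between $\Omega(N^{3/2})$ and $O(N^{5/3}\log^{1/3}N)$ (Section 4).

The programs in both lower bounds are uniquely labelled, but not completely labelled. All proofs are in the Appendix.

## 2 Causal values and circuits

We recall the semantics of Cabalar et al. (2014a). Programs and the set of labels are finite throughout.

**Definition 1 (Causal value).** A *causal graph* $G$ is a set $V(G)$ of labels with a reflexive and transitive relation $\preceq_G$. A *causal value* is a set of causal graphs closed under supergraphs. □

Sum and product are union and intersection. The value $0$ is empty, $1$ contains all graphs, and a label $\ell$ stands for the graphs having vertex $\ell$. Writing $G[A]$ for an induced subgraph, application is given by

$$G\in U\cdot W\iff G[A]\in U,\ \ G[B]\in W\ \text{ and }\ A\times B\subseteq{\preceq_G}\ \text{ for some }A,B\subseteq V(G).\tag{1}$$

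We call $(A,B)$ a *split*. Its two sets may overlap. Let $G{\downarrow}\ell$ be the subgraph induced by $\{a: a\preceq_G\ell\}$. As a special case of (1),

$$G\in U\cdot\ell\iff \ell\in V(G)\text{ and }G{\downarrow}\ell\in U.\tag{2}$$

A rule has the form $\ell: p\leftarrow B_1,\dots,B_k$, where $\ell$ is a label, or $1$ if the rule is *unlabelled*. A program is *uniquely labelled* if no label occurs twice. For a positive program $P$, the value $T_P(I)(p)$ is the sum of $(I(B_1)*\dots*I(B_k))\cdot\ell$ over the rules with head $p$. We use Theorem 2 of Cabalar et al. (2014a): if $P$ has $N$ rules, its least model is the least fixpoint of $T_P$, and equals $T_P^N(\mathbf 0)$.

The *reduct* $P^I$ deletes the rules containing some $\mathit{not}\ p$ with $I(p)\ne0$, and deletes the negative literals from the others. A *causal stable model* is an $I$ that is the least model of $P^I$. A program is *tight* if its positive dependency graph is acyclic.

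**Definition 2 (Circuit).** A *circuit* is a finite sequence of values, each being $0$, $1$, a label, or the sum, product or application of two earlier values. It computes its last value. Its *cost* is its number of applications. It is a *label circuit* if the right operand of every application is a label. □

**Proposition 1.**

1. Every value in the least model of a positive program with $N$ rules has a label circuit of cost at most $N^2$.
2. Every program with $N$ rules has a tight translation with at most $N^2+N$ rules and the same causal stable models on the original atoms.
3. Every value in a causal stable model of a tight program with $T$ labelled rules has a label circuit of cost at most $T$. □

## 3 Rule applications and tight programs

Our hard programs express reachability, with some steps traced and others hidden.

**Definition 3 (Network program).** A *network* is a directed graph with a source $s$ and a target $t$, each of whose arcs is *active* or *passive*. Arcs serve as labels. Its program contains the unlabelled fact $reach(s)$ and, for each arc $e$ from $a$ to $b$:

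- if $e$ is active, the rule $e: reach(b)\leftarrow reach(a)$;
- if $e$ is passive, the fact $e: open(e)$ and the unlabelled rule $reach(b)\leftarrow reach(a),open(e)$. □

A causal graph $G$ *respects* a walk $\alpha=e_1\dots e_k$ if it contains all the $e_i$, and $e_i\preceq_G e_j$ whenever $i<j$ and $e_j$ is active. Let $G(\alpha)$ be the least such graph.

**Proposition 2.** In the least model of a network program, the value of $reach(b)$ consists of the graphs that respect some path from $s$ to $b$. □

The idea of Example 1 applies whenever all arcs are active. We compute $e\cdot e'$ for each pair of consecutive arcs, multiply along each path, and add the results. For networks of bounded degree, this has linear cost. Our main result shows that mixing active and passive arcs can make every such shortcut fail.

**Theorem 1.** For every $\varepsilon>0$ and all sufficiently large $N$, there is a network program with at most $N$ rules such that every label circuit for the value of $reach(t)$ has cost at least $N^{2-\varepsilon}$. □

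By Proposition 1(3), the same bound holds for tight programs.

**Corollary 1.** Let $P$ be the program of Theorem 1. Suppose that some causal stable model of a tight program $Q$ gives some atom the value that $reach(t)$ has in $P$. Then $Q$ has at least $N^{2-\varepsilon}$ labelled rules. □

Here $Q$ may repeat labels and use negation, auxiliary atoms and any number of unlabelled rules of any length. So the exponent in Proposition 1(2) cannot be lowered.

The proof builds a graph $H$ that respects no path to $t$, but that a cheap circuit accepts. We grow a path while working through the applications of the circuit in order. At each stage we find a next step in which two arcs can be misordered without the applications seen so far noticing. There are then two possibilities.

If many of those applications could object to the following step, we put the misordered step in $H$ as a *decoy*. They mistake it for a real derivation, and each can be misled only a bounded number of times before it stops objecting. If few could object, we take the step correctly and move further into the circuit. A cheap circuit is exhausted before the network is.

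## 4 Applying arbitrary values

The algebra also contains expressions such as $a\cdot(b+c+d)$, which compare a label with many possible successors in one application. No single rule does this, and it gives a polynomial saving.

**Theorem 2.** Every value in the least model of a positive program with $N\ge2$ rules has a circuit of cost $O(N^{5/3}\log^{1/3}N)$. □

This circuit may contain exponentially many sums and products, so it is not a faster algorithm. It shows that Theorem 1 is false without the restriction to label circuits. Even so, unrestricted application does not bring the cost close to linear.

**Theorem 3.** For all sufficiently large $m$, there is a network program with $N=\Theta(m^2)$ rules such that every circuit for the value of $reach(t)$ has cost $\Omega(m^3)=\Omega(N^{3/2})$. For this program, iterating $T_P$ computes the value with $O(m^3)$ operations in total. □

## 5 Related Work

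Cabalar et al. (2014b) study the complexity of causal queries and note that an atom can have exponentially many justifications. Fandinno and Schulz (2019) discuss returning unsimplified expressions instead. Our bounds limit how small such expressions can be, even with shared subexpressions. Terms in which every right operand of an application is a label were singled out by Fandinno (2016).

Deutch et al. (2014) build circuits for Datalog provenance by unfolding, as in Proposition 1. Fan, Koutris and Roy (2025) study the depth of these circuits and the size of formulas. Rivest (1977) showed that cycles can save a constant factor in monotone Boolean circuits. Lower bounds on Boolean circuit size do not bound our cost, since sums and products are free.

The closest results are those of Eppstein (2023), who proves almost quadratic lower bounds for non-adaptive relaxation schedules on sparse graphs, and of Frisk et al. (2026) on iterative evaluation of Datalog over semirings. Our network follows Eppstein's plan of feeding a set of arcs back through a switching network. Those bounds concern the order in which a program's own updates are performed. A label circuit may instead apply a label to any sum of products of earlier values. As the networks with only active arcs show, it need not follow derivations at all.

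Constructing a false input that is consistent with every gate is in the spirit of the fusion method (Wigderson 1993). Our saturated prefixes adapt the sunflowers of Erdős and Rado (1960), which Razborov (1985) used for circuit lower bounds. Theorem 2 uses cover-free families (Kautz and Singleton 1964; Erdős, Frankl and Füredi 1985). We know of no earlier superlinear lower bound on applications in the causal algebra.

## 6 Conclusions

Among computations that apply values to rule labels, iterating the direct consequences operator is optimal in the worst case up to a factor $N^{o(1)}$. Removing positive loops therefore has exponent 2 under causal stable models, whereas a logarithmic overhead suffices under ordinary stable models.

Two questions remain open. For unrestricted application, we have only located the exponent between $3/2$ and $5/3$. Our hard programs also use unlabelled rules, and we have not determined the total size of tight translations of completely labelled programs.

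## References

- Cabalar, P., Fandinno, J. and Fink, M. 2014a. Causal graph justifications of logic programs. *TPLP* 14. arXiv:1409.7281.
- Cabalar, P., Fandinno, J. and Fink, M. 2014b. A complexity assessment for queries involving sufficient and necessary causes. *JELIA*, LNCS 8761, 297–310.
- Deutch, D., Milo, T., Roy, S. and Tannen, V. 2014. Circuits for Datalog provenance. *ICDT*.
- Eppstein, D. 2023. Lower bounds for non-adaptive shortest path relaxation. arXiv:2305.09230.
- Erdős, P., Frankl, P. and Füredi, Z. 1985. Families of finite sets in which no set is covered by the union of $r$ others. *Israel J. Math.* 51.
- Erdős, P. and Rado, R. 1960. Intersection theorems for systems of sets. *J. London Math. Soc.* 35.
- Fan, A. Z., Koutris, P. and Roy, S. 2025. Circuits and formulas for Datalog over semirings. *Proc. ACM Manag. Data* 3(2).
- Fandinno, J. 2016. Deriving conclusions from non-monotonic cause-effect relations. arXiv:1608.00867.
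- Fandinno, J. and Schulz, C. 2019. Answering the "why" in answer set programming. *TPLP* 19.
- Frisk, S., Im, S., Koutris, P., Moseley, B., Ngo, H., Pruhs, K. and Zhao, H. 2026. Optimal convergence of iterative methods for Datalogo. arXiv:2610.04062.
- Janhunen, T. 2004. Representing normal programs with clauses. *ECAI*.
- Kautz, W. and Singleton, R. 1964. Nonrandom binary superimposed codes. *IEEE Trans. Inform. Theory* 10.
- Razborov, A. 1985. Lower bounds on the monotone complexity of some Boolean functions. *Soviet Math. Doklady* 31.
- Rivest, R. 1977. The necessity of feedback in minimal monotone combinational circuits. *IEEE Trans. Computers* 26.
- Wigderson, A. 1993. The fusion method for lower bounds in circuit complexity. In *Combinatorics, Paul Erdős is Eighty*, vol. 1.

## Appendix. Proofs

The applications in a circuit are called its *gates*. In order of appearance, they are $g_i=U_i\cdot W_i$ for $1\le i\le T$. We also write $U_g$ and $W_g$ for the operands of a gate $g$.

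Write $G\sqsubseteq_r H$ if $V(G)\subseteq V(H)$ and each of the first $r$ gates that contains $G$ also contains $H$. Sums and products are unions and intersections, which gives the following *transfer property*:

- If $G\sqsubseteq_{i-1}H$, each operand of $g_i$ that contains $G$ contains $H$.
- If $G\sqsubseteq_T H$ and the output contains $G$, then it contains $H$.

### A.1 Causal values and circuits

*Proof of Proposition 1.* For (1), write out $T_P^N(\mathbf 0)$.

For (2), make a copy of every rule for each $j=1,\dots,N$. In it, replace the head $p$ by $p^j$ and each positive body atom $b$ by $b^{j-1}$, keeping the label and the negative literals. Add an unlabelled rule $p\leftarrow p^N$ for each head $p$. The result is tight. Its reduct depends only on the restriction $I$ of the interpretation to the original atoms. The least model of that reduct gives $p^j$ the value $T_{P^I}^j(\mathbf 0)(p)$. On the original atoms it is therefore the least model of $P^I$.

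For (3), evaluate the atoms of the reduct in topological order. Each labelled rule takes one application, and unlabelled rules take none. □

### A.2 Rule applications and tight programs

*Proof of Proposition 2.* If $e$ is passive, $G$ respects $\alpha e$ exactly when it respects $\alpha$ and contains $e$. If $e$ is active, $G$ respects $\alpha e$ exactly when it contains $e$ and $G{\downarrow}e$ respects $\alpha$. By (2) and induction, $T_P^{j+1}(\mathbf 0)(reach(b))$ consists of the graphs that respect a walk from $s$ to $b$ with at most $j$ arcs. Deleting cycles from a respected walk leaves a respected path. □

**Lemma 1.** Consider a label circuit and a label $y$. Suppose that $V(G)\subseteq V(H)$, and that $a\preceq_G b$ implies $a\preceq_H b$ whenever $b\ne y$. Suppose also that every gate with label $y$ among the first $r$ that contains $G$ contains $H$. Then $G\sqsubseteq_r H$.

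*Proof.* We use induction on $i\le r$. Let $g_i=U_i\cdot z$ contain $G$, with $z\ne y$. Then $G{\downarrow}z\in U_i$ and $V(G{\downarrow}z)\subseteq V(H{\downarrow}z)$.

An earlier gate containing $G{\downarrow}z$ contains $G$, and hence $H$ by induction. Its label lies in $H{\downarrow}z$, so by (2) it contains $H{\downarrow}z$. Thus $G{\downarrow}z\sqsubseteq_{i-1}H{\downarrow}z$. Transfer gives $H{\downarrow}z\in U_i$, so $H\in g_i$. □

*Proof of Theorem 1.* Fix $d\ge2$ with $3/(d+1)<\varepsilon$. Let $\Delta$ be large, and put
$$X=[\Delta]^d,\qquad n=\Delta^d,\qquad q=\lfloor n/10\rfloor,\qquad w=3d+1,\qquad K=n/\Delta.$$

**The network.** A *butterfly* has layers $0,\dots,d$. The nodes of layer $j$ are the pairs of words $(a,b)\in[\Delta]^{d-j}\times[\Delta]^j$. Arcs go from $(ac,b)$ to $(a,bc')$, for digits $c,c'$. Both the inputs (layer 0) and the outputs (layer $d$) are indexed by $X$.

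There is a unique *route* from input $x$ to output $z$. Its node in layer $j$ consists of the first $d-j$ digits of $x$ and the first $j$ digits of $z$. So every node lies on exactly $n$ of the $n^2$ routes. Two routes *meet* if they share a node.

Take two butterflies $B_1,B_2$ with passive arcs, and denote their routes by $\rho_1,\rho_2$. Add:

- for each $k\in X$, called a *key*, a passive arc $\kappa_k$ from output $k$ of $B_1$ to input $k$ of $B_2$;
- for each $y\in X$, an active arc $\lambda_y$ from output $y$ of $B_2$ to input $y$ of $B_1$;
- a passive *exit* from each input of $B_1$ to $t$.

The source is an input $x_0$ of $B_1$. Write
$$\sigma(x,k,y)=\rho_1(x,k)\,\kappa_k\,\rho_2(k,y)\,\lambda_y.$$

The program has $\Theta(\Delta^{d+1})$ rules. We show that no label circuit of cost $T\le nK/(40w^d)$ computes the value of $reach(t)$. Since $nK=\Delta^{2d-1}$, taking the largest $\Delta$ that fits within $N$ rules then gives the bound $\Omega(N^{2-3/(d+1)})$, and the theorem. Suppose there is such a circuit.

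**The state.** We maintain:

- a path $\tau$, the *trunk*, from $x_0$ to an input $v$ of $B_1$;
- an integer $r$;
- a collection of *reserved* routes;
- a set $X_g\subseteq X$ of *witnesses* for each gate $g$.

Initially $v=x_0$, $r=0$, and everything else is empty.

A key $k$ is *available at $x$* if no reserved route of $B_1$ ends at $k$, and $\rho_1(x,k)$ meets no reserved route starting at another input. An input is *open* if at least $0.9n$ keys are available at it. A pair $(k,y)$ is *free* if $y\ne x_0$ and $\rho_2(k,y)$ meets no reserved route.

A word $\pi$ of length less than $d$ is *saturated for $g$* if at least $w$ of its one-digit extensions are prefixes of members of $X_g$. The gate $g$ *covers* a key if that key has a saturated prefix.

Let $\alpha$ be a path ending at input $x$, and let $k$ be available at $x$. Define $L(\alpha,k)$ as the set of gates $g$ among the first $r$ whose label is some $\lambda_y$ and for which
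$$(k,y)\text{ is free},\qquad g\text{ does not cover }k,\qquad G(\alpha\,\sigma(x,k,y))\in g.$$

We keep the following invariant, which holds initially:
$$\text{at least }0.8n\text{ keys are available at }v,\text{ and each has }|L(\tau,k)|\le2q.\tag{3}$$

**A round.** Call $(k,y)$ *eligible* if all of the following hold:

- $k$ is available at $v$, and no gate in $L(\tau,k)$ has label $\lambda_y$;
- $(k,y)$ is free;
- $y$ is open, and its first digit differs from that of $v$.

Choose an eligible pair uniformly at random. Reserve $\rho_1(v,k)$ and $\rho_2(k,y)$, and put $\alpha=\tau\,\sigma(v,k,y)$. Availability and freeness ensure that $\alpha$ is a path. Then take the first action that applies.

1. *Stop* if $r\ge T$.
2. *Decoy* if some $k'$ available at $y$ has $|L(\alpha,k')|\ge q$. Add one such $k'$ to $X_g$ for every $g\in L(\alpha,k')$, and reserve $\rho_1(y,k')$.
3. *Advance* otherwise. Replace $\tau,v,r$ by $\alpha,y,r+q$.

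**The process can be carried out.** A witness is added to $X_g$ only when it has no saturated prefix. So the prefix tree of $X_g$ has at most $w$ children at each node, and $|X_g|\le w^d$. Each decoy adds a new witness to at least $q$ sets. There are therefore at most $Tw^d/q$ decoys and $\lceil T/q\rceil$ advances, and at most $K$ rounds in all.

Next we check (3). The input $v$ was open when chosen. Every route of $B_1$ reserved since then starts at $v$ or at an input with a different first digit. A route of the second kind can meet a route from $v$ only at an output. So each reservation costs $v$ at most one key, and $0.9n-2K\ge0.8n$. After a decoy, the sets $L(\tau,k)$ can only have shrunk. After an advance, each has fewer than $q$ old gates and at most $q$ new ones.

By (3), at least $0.64n^2$ pairs satisfy the first condition of eligibility. At most $(d+1)Kn+n$ pairs are not free. At most $2(d+1)Kn$ routes of $B_1$ meet a reserved route, so at most $20(d+1)K$ inputs are not open. Another $n/\Delta$ inputs share the first digit of $v$. For large $\Delta$, at least $n^2/2$ pairs are therefore eligible in every round.

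**Clean stems.** Fix a gate $g$ with label $\lambda_y$ and a word $\pi$ of length $d-j$, where $j\ge1$. For each digit $c$, consider the first witness $k'$ of $g$ with prefix $\pi c$, if one appears. Its *stem* is the part of $\rho_2(k',y)$ in layers $0,\dots,j-1$. If $\pi$ becomes saturated, there are exactly $w$ stems. A stem is *clean* if no route reserved during the whole process meets it.

When a stem is created, it meets no reserved route, because $(k',y)$ is free. In each later round, whatever the history, the new route of $B_2$ meets it with probability at most $dn/(n^2/2)=2d/n$. One route meets at most one of the stems, since every node of a stem records $\pi c$. Summing over the choices of $w$ distinct rounds, the probability that $\pi$ becomes saturated with no clean stem is at most
$$K^w(2d/n)^w=(2d/\Delta)^w.$$

There are at most $Tn\le\Delta^{3d}$ pairs $(g,\pi)$, and $w=3d+1$. So we can fix a run in which every saturated word has a clean stem.

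**The graph $H$.** Number the rounds $1,\dots,M$. Let $v_i,k_i,y_i,\alpha_i$ be the data of round $i$, let $r_i$ be the value of $r$ at its start, and let $k'_i$ be its witness if it is a decoy. Call the decoy rounds and the last round *faulty*. All the keys $k_i,k'_i$ are distinct, and so are $x_0,y_1,\dots,y_M$.

Let round $i$ be faulty. Let $g$ be any of the first $r_i$ gates that has label $\lambda_{y_i}$ and contains $G(\alpha_i)$. By eligibility, $g$ covered $k_i$ at the start of the round. Choose a prefix of $k_i$ that was then saturated, and a clean stem for it. This stem belongs to a witness $k'_j$ with $j<i$. Call $\rho_2(k'_j,y_i)$ the *probe* for $(i,g)$. After its stem, the probe coincides with $\rho_2(k_i,y_i)$.

The vertices of $H$ are the arcs of:

- $\sigma(v_i,k_i,y_i)$, for every round;
- $\rho_1(y_i,k'_i)\,\kappa_{k'_i}$, for every decoy round;
- all probes, and the exit at $y_M$.

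Order them linearly. First come the passive arcs, except the arcs $\kappa_{k_i}$ of faulty rounds. Then come $\lambda_{y_1},\dots,\lambda_{y_M}$, with $\kappa_{k_i}$ inserted immediately *after* $\lambda_{y_i}$ for each faulty $i$.

**$H$ respects no path to $t$.** Let $S$ be the set of nodes on the routes $\rho_1(v_i,k_i)$ and $\rho_2(k_i,y_i)$. It contains the source and not $t$.

If round $j$ is faulty, $y_j$ is none of the $v_i$. So input $y_j$ lies outside $S$. For a decoy round, availability also makes $\rho_1(y_j,k'_j)$ disjoint from $S$. Clean stems are disjoint from $S$ too. Hence every arc in $H$ with tail in $S$ belongs to some $\sigma(v_i,k_i,y_i)$. The only such arcs that leave $S$ are the $\lambda_{y_i}$ of faulty rounds.

A path to $t$ made of arcs in $H$ first leaves $S$ by one of these $\lambda_{y_i}$. The reserved routes of $B_2$ are pairwise disjoint, so the path has already used $\kappa_{k_i}$. But $\kappa_{k_i}\not\preceq_H\lambda_{y_i}$, so $H$ does not respect it.

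**The output contains $H$.** We prove the following for faulty rounds $i$, by induction: every gate $g$ among the first $r_i$ that has label $\lambda_{y_i}$ and contains $G(\alpha_i)$ also contains $H$.

Let $\rho_2(k'_j,y_i)$ be the probe for $(i,g)$, and put $\beta=\alpha_j\,\sigma(y_j,k'_j,y_i)$. The gate $g$ belonged to $L(\alpha_j,k'_j)$ in round $j$. So it is among the first $r_j$ gates and contains $G(\beta)$.

All arcs of $\beta$ are in $H$, and the only relation of $G(\beta)$ that fails in $H$ is $\kappa_{k_j}\preceq\lambda_{y_j}$. Moreover, $G(\beta){\downarrow}\lambda_{y_j}=G(\alpha_j)$. By (2), the induction hypothesis for round $j$ supplies the last assumption of Lemma 1. Hence $G(\beta)\sqsubseteq_{r_j}H$, and $H\in g$.

Finally, let $\gamma$ be $\alpha_M$ followed by the exit. Since $r_M\ge T$, the same use of Lemma 1 gives $G(\gamma)\sqsubseteq_T H$. The output contains $G(\gamma)$, so it contains $H$. This contradicts Proposition 2. □

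### A.3 Applying arbitrary values

*Proof of Theorem 2.* Let $I$ be the least model. All values below are built from the labels of the program, so it suffices to consider graphs on those labels. These have at most $N$ vertices.

Put $D=\lceil(N/\log N)^{1/3}\rceil$. There is a family $\mathcal S$ of $O(D^2\log N)$ sets of labels with this property: if $|Z|\le D$ and $b\notin Z$, some member contains $b$ and misses $Z$. Indeed, a random set of density $1/(D+1)$ does so with probability at least $1/(3(D+1))$, and there are at most $(N+1)^{D+1}$ pairs $(b,Z)$.

Using at most $N|\mathcal S|$ applications, compute all the values
$$E(a,b)=\prod_{S\in\mathcal S,\ b\in S}a\cdot\Big(\sum S\Big).$$
If $a\preceq_G b$, then $G\in E(a,b)$. If $G\in E(a,b)$ and $a\not\preceq_G b$, then $a$ has more than $D$ successors in $G$, by the choice of $\mathcal S$.

For a labelled rule $R=(\ell:p\leftarrow B_1,\dots,B_k)$, put $x_R=(\prod_iI(B_i))\cdot\ell$. We have $x_R\subseteq I(p)$, and $I$ satisfies the unlabelled rules. Hence:

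(†) If $G\in x_R$ for every labelled rule $R$ in a proof tree of $p$, then $G\in I(p)$.

Define
$$x_R^0=\ell,\qquad z_p^j=\sum_\pi\Big(\prod_R x_R^j*\prod_{(a,b)}E(a,b)\Big),\qquad x_R^{j+1}=\Big(\prod_i z_{B_i}^j\Big)\cdot\ell.$$
Here $\pi$ ranges over the proof trees of $p$, and $R$ over the labelled rules in $\pi$. The pairs $(a,b)$ are those for which $a$ occurs in the proof of a premise of a node labelled $b$. Only finitely many distinct summands occur.

If $G\in I(p)$, unfolding $T_P$ with (2) gives a proof tree in which all these rules have $G\in x_R$ and all these pairs have $a\preceq_G b$. By induction on $j$, it follows that $x_R\subseteq x_R^j$ and $I(p)\subseteq z_p^j$. For the converse we prove:

- $(A_j)$ If $G\in x_R^j\setminus x_R$, then $G{\downarrow}\ell$ has at least $jD$ vertices.
- $(B_j)$ If $G\in z_p^j\setminus I(p)$, then $G$ has at least $(j+1)D$ vertices.

$(A_0)$ is trivial. Applying $(B_j)$ to $G{\downarrow}\ell$ gives $(A_{j+1})$.

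To derive $(B_j)$ from $(A_j)$, take a tree $\pi$ whose summand contains $G$. By (†), it has a node with a labelled rule $R$ such that $G\notin x_R$. Choose one with a minimal subtree, and let $\ell$ be its label. If all labels in the proofs of its premises lay in $G{\downarrow}\ell$, then minimality, (2) and (†) would give $G\in x_R$. So one of them, $a$, has $a\not\preceq_G\ell$.

Since $G\in E(a,\ell)$, the label $a$ has more than $D$ successors. By transitivity, none lies in $G{\downarrow}\ell$, which has at least $jD$ vertices by $(A_j)$. This proves $(B_j)$.

Thus $z_p^j=I(p)$ for $j=\lfloor N/D\rfloor$. The cost is $O(ND^2\log N+N^2/D)$, as required. □

*Proof of Theorem 3.* The network has nodes $s$, $t$, $a_u$ and $b_v$, for $u,v\in[m]$. There are passive *entries* $s\to b_v$ and passive *exits* $b_v\to t$. For all indices there are also paths
$$b_v\xrightarrow{f_{vu}}\bullet\xrightarrow{\kappa_{vu}}a_u,\qquad a_u\xrightarrow{\lambda_{uw}}\bullet\xrightarrow{h_{uw}}b_w,$$
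each with its own middle node. The set $Y$ of the $m^2$ arcs $\lambda_{uw}$ is the set of active arcs. We call the arcs $\kappa_{vu}$ *keys*. If $\tau$ ends at $b_v$ and $y=\lambda_{uw}$, write $\tau\triangleright y=\tau f_{vu}\kappa_{vu}\lambda_{uw}$.

Every path has $O(m)$ arcs, so the upper bound follows from the proof of Proposition 2. For the lower bound, suppose that a circuit of cost $T\le10^{-8}m^3$ computes the value. Put $q=\lfloor10^{-4}m^2\rfloor$.

**A pool of keys.** Regard a set $C$ of keys as a complete causal graph. A gate $g$ is *attached* to a key $\kappa$ if $U_g$ contains the one-vertex graph $\kappa$ but not $C$. Start with $C$ empty. While some key has more than $q/m$ attached gates, add it to $C$.

Those gates are never attached again, so $|C|\le Tm/q$ at the end. Call $b_v$ *crowded* if more than $m/10$ of the keys $\kappa_{vu}$ lie in $C$. At most $m/500$ nodes are crowded.

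**The state.** We maintain a graph $H$, a trunk $\tau$ respected by $H$ and ending at some $b_v$, an integer $r$, and a set $O\subseteq Y$. The graph grows only by *appending* new vertices, which follow all the old ones.

Initially $\tau$ is the entry to an uncrowded $b_v$, and $H$ is $C$ with that entry appended. Also $r=0$ and $O=\{\lambda_{uw}:\kappa_{vu}\notin C\}$.

Let $Hz$ be $H$ with $z$ appended, or $H$ itself if $z$ is already present. For each gate define
$$D_g=\{z\in Y:Hz\in U_g\},\qquad A_g=\{y\in O:G(\tau\triangleright y)\in U_g\},\qquad e_g=|A_g\setminus D_g|.$$
Appending vertices can only enlarge $D_g$. If $D_g$ contains a vertex of $H$, then $D_g=Y$.

Put $\varphi(D)=2-2^{-|D|}-(1-1/m)^{|D|}$, which lies in $[0,2]$. Let $\Gamma(\tau,O)$ be the sum, over the first $r$ gates, of
$$\varphi(D_g\cup A_g)-\varphi(D_g)=2^{-|D_g|}\big(1-2^{-e_g}\big)+\big(1-\tfrac1m\big)^{|D_g|}\Big(1-\big(1-\tfrac1m\big)^{e_g}\Big).\tag{4}$$
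This quantity cannot increase when $D_g$ grows. The invariant is
$$|O|\ge m^2/4,\qquad \kappa_{vu}\notin C\ \text{ for all }\lambda_{uw}\in O,\qquad \Gamma(\tau,O)\le3q.\tag{5}$$

Each round selects one label $\lambda_{uw}$ and thereby *uses* $a_u$ and $b_w$. The initial $b_v$ also counts as used. A label of $Y$ is *spent* if it is in $H$, or if one of its two nodes $a_u,b_w$ is used or crowded. The count at the end of the proof shows that at most $m/1000$ rounds can occur. Each adds at most $9m$ labels of $Y$ to $H$. So fewer than $m^2/50$ labels are ever spent.

A round has four steps.

**Step 1: labels to precede the selected one.** Choose random sets $Z_0\subseteq\Lambda\subseteq Y$, treating labels independently. Each label lies in $\Lambda$ with probability $1/2$ and in $Z_0$ with probability $1/m$.

Call one of the first $r$ gates *pending* if $e_g\ge1$ and $D_g\cap Z_0=\emptyset$. A pending gate is *hard* if $D_g\cap\Lambda=\emptyset$ or $e_g>m$, and *soft* otherwise.

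For $e\ge1$ we have $1-2^{-e}\ge\frac12$ and $1-(1-1/m)^e\ge\frac12\min(1,e/m)$. By (4) and (5), the expected number of hard gates is at most $6q$, and the expectation of $\sum_{g\text{ soft}}e_g$ is at most $6qm$.

Let $Y_2$ be the set of unspent labels outside $\Lambda$, and let $Y_1=Y_2\cap O$. By the inequalities of Markov and Chebyshev, we can fix a choice with at most $24q$ hard gates and
$$\sum_{g\text{ soft}}e_g\le24qm,\qquad |Z_0|\le4m,\qquad |Y_1|\ge0.1m^2,\qquad |Y_2|\ge0.45m^2.$$

**Step 2: the selected label and those to follow it.** We define at most $25q$ relations $R\subseteq Y_2^2$:

- for each hard gate $g$, the pairs $(c,c')$ whose chain $c\cdot c'$ lies in $W_g$;
- for each $u$ and each gate $g$ attached to $\kappa_{vu}$, the pairs $(c,c')$ whose chain $\kappa_{vu}\cdot c\cdot c'$ lies in $W_g$.

Here $c\cdot c$ is a single vertex. So $(c,c)\in R$ implies $(c,c')\in R$ for all $c'\in Y_2$.

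Sample $c_0,\dots,c_m$ from $Y_1$ and $c'_1,\dots,c'_m$ from $Y_2$, uniformly and independently. Put $y=c_0$ and
$$S_R=\{c\in Y_1:(c,c'_j)\in R\text{ for some }j\ge1\}.$$
Call $y'\in Y_2$ *bad* if, on setting $c'_0=y'$, some $R$ contains $(c_i,c'_j)$ for $(i,j)=(0,0)$ and for no other pair of indices.

The following bounds hold. The third and fourth use the symmetry of the indices, and the last three use Markov's inequality.

| Event | Probability at most |
|---|---|
| $y$ equals another sampled label | $20/m$ |
| $S_R=\{y\}$ for some $R$ | $250q/m^2$ |
| more than $m$ relations have $y\in S_R$ and $c_1,\dots,c_m\notin S_R$ | $25q/m^2$ |
| more than a tenth of $Y_2$ is bad | $250q/m^2$ |
| more than $m$ soft gates have $y\in A_g\setminus D_g$ | $240q/m^2$ |

The sum is less than 1, so fix a sample avoiding all five events. Select $y=\lambda_{uw}$, and abbreviate $f=f_{vu}$, $\kappa=\kappa_{vu}$, $h=h_{uw}$ and $\alpha=\tau\triangleright y$.

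Let $Z^-$ consist of $Z_0\setminus V(H)$ and one member of $D_g\cap\Lambda$ for each soft gate with $y\in A_g\setminus D_g$. Then $|Z^-|\le5m$, and for each of the first $r$ gates,
$$y\in A_g\ \text{ implies that }g\text{ is hard or }D_g\text{ meets }Z^-\cup\{y\}.\tag{6}$$

Let $Z^+$ consist of the $c_i$ and $c'_i$ with $i\ge1$, and one member of $S_R\setminus\{y\}$ for each relation counted in the third row. Then $|Z^+|\le3m$. The sets $Z^-$, $\{y\}$, $Z^+$ and $V(H)$ are pairwise disjoint. Whenever $y\in S_R$, the relation $R$ meets $Z^+\times Z^+$. Consequently,
$$\begin{aligned}(y,y)\in R&\ \Longrightarrow\ R\text{ meets }Z^+\times Z^+,\\ (y,y')\in R\text{ and }y'\text{ is not bad}&\ \Longrightarrow\ R\text{ meets }Z^+\times(Z^+\cup\{y'\}).\end{aligned}\tag{7}$$
For the second line, take $(i,j)\ne(0,0)$ with $(c_i,c'_j)\in R$. If $i\ge1$, this pair suffices. Otherwise $y\in S_R$.

Let $O'$ consist of the labels $\lambda_{u'w'}\in Y_2\setminus Z^+$ that are not bad and have $u'\ne u$, $w'\ne w$ and $\kappa_{wu'}\notin C$. Since $b_w$ is not crowded,
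$$|O'|\ge0.405m^2-5m-0.1m^2\ge m^2/4.$$

**Step 3: the decoy.** Append to $H$, in order, the members of $Z^-$, then $f,y,\kappa$, and then $Z^+$ as a complete graph. Call the result $H_0$. Obtain $H'$ by further appending $h$, the exit at $b_w$, and all arcs $f_{wu'},\kappa_{wu'}$ not already present. We claim that, for all $y'\in O'$,
$$G(\alpha)\sqsubseteq_rH_0,\qquad G(\alpha\,h\,\mathit{exit})\sqsubseteq_rH',\qquad G(\alpha h\triangleright y')\sqsubseteq_rH'y'.\tag{8}$$

Treat the three pairs in order, writing $(G,F)$ for the current one. We have $V(G)\subseteq V(F)$, and the only relation of $G$ that fails in $F$ is $\kappa\preceq y$. In $G$, the key $\kappa$ has no other predecessor, and its other successors are $y$ and, if present, $y'$.

We use induction on the gates. Let $g=U\cdot W$, among the first $r$, contain $G$ through a split $(A,B)$. By transfer, $F\in U$ and $F\in W$. If $A$ or $B$ is empty, one operand is $1$, and $F\in g$. Otherwise there are three cases.

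*Case 1: $\kappa\notin A$ or $y\notin B$.* Then $A\times B\subseteq{\preceq_F}$. The set $B$ cannot contain both $\kappa$ and $y$, because $\kappa\in B$ forces $A=\{\kappa\}$. If $A$ does not contain both either, the same split works in $F$. If it does, then $B=\{y'\}$, and $(V(F),B)$ works.

*Case 2: $\kappa\in A\setminus B$ and $y\in B$.* Then $B\subseteq\{y,y'\}$ and $G(\alpha)\in U$, so $y\in A_g$. If $D_g$ meets $Z^-\cup\{y\}$, then $F{\downarrow}y\in U$, and $(V(F{\downarrow}y),B)$ works.

Otherwise $g$ is hard, by (6). Put $B'=Z^+\cup(B\setminus\{y\})$. Then $F[B']\in W$ by (7), and $H_0\in U$ by transfer for the first pair. Since $Z^+$ is complete and comes last in $H_0$, the split $(V(H_0),B')$ works.

*Case 3: $\kappa\in A\cap B$ and $y\in B$.* Then $A=\{\kappa\}$. If $C\in U$, the split $(C,V(F))$ works. Otherwise $g$ is attached to $\kappa$, and $(\{\kappa\},Z^+\cup(B\setminus\{y\}))$ works by (7).

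This proves (8).

**Step 4: the update.** If $r\ge T$, *stop*. Otherwise compute $\Gamma(\alpha h,O')$ with the current $H$ and $r$.

- If it is at least $q$, keep the *decoy*: replace $H$ by $H'$. By (8) and transfer, for each of the first $r$ gates the new $D_g$ contains every $y'\in O'$ with $G(\alpha h\triangleright y')\in U_g$. So $\sum_g\varphi(D_g)$ grows by at least $q$. Invariant (5) persists.
- If it is less than $q$, *advance*: append $f,\kappa,y,h$ to $H$ in this order, and replace $\tau,O,r$ by $\alpha h,O',r+q$. The new gates add at most $2q$ to $\Gamma$, so (5) holds.

The sum $\sum_g\varphi(D_g)$ never decreases and is at most $2T$. The process therefore stops within $3T/q+2\le m/1000$ rounds. By (8) and transfer, the output contains the final graph $H'$.

**$H'$ respects no path to $t$.** Suppose it respects one. The path begins with the only entry in $H'$. No node of the trunk has its exit in $H'$, so the path reaches a first node $b_w$ outside the trunk. It arrives by $f_{v'u}\kappa_{v'u}\lambda_{uw}h_{uw}$, with $b_{v'}$ on the trunk.

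Since $h_{uw}$ is in $H'$, some round selected $\lambda_{uw}$, and that round did not advance. Since $b_{v'}$ is on the trunk, $f_{v'u}$ was added in a round that used $a_u$. Only one round used $a_u$, so these rounds coincide. That round placed $\kappa_{v'u}$ strictly after $\lambda_{uw}$, so the path is not respected.

The output thus contains a graph that respects no path to $t$, contradicting Proposition 2. □
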